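# Transition to Chaos in Sparse Directed Neural Networks with Moderate Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical solutions of sparse dynamical mean-field theory indicate that neural networks on directed graphs have a chaotic phase. We prove that this phase exists and locate its onset, for the continuous-time tanh model at finite mean degree $c$ in the limit of infinite size. We assume that indegrees of at least three and arbitrarily weak couplings $J$ both occur, and that $c\,\mathbb E|J|^p<1$ for some $p>2$. For a class of random initial states that includes all nondegenerate Gaussian laws, we show that the network is chaotic whenever two independent runs stay apart. Small perturbations then grow exponentially, and the autocorrelation decays exponentially without aging. For symmetric initial laws this happens exactly when $c\,\mathbb EJ^2>1$. We also give ensembles in which chaos with zero mean activity remains linearly stable beyond the gap-gapless line, which had been proposed as the boundary of that phase.

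**Introduction.** The neural network model of Sompolinsky, Crisanti and Sommers [1] describes $N$ synaptic currents obeying

$$\dot x_i(t)=-x_i(t)+\sum_{j=1}^N C_{ij}J_{ij}\,\phi(x_j(t)),\qquad \phi=\tanh, \tag{1}$$

where $C_{ij}\in\{0,1\}$ indicates a link $j\to i$ of strength $J_{ij}$. On dense networks, dynamical mean-field theory (DMFT) replaces the input to a neuron by a Gaussian process. The resulting closed equation for the autocorrelation underlies the prediction of chaos [1,2] and the recent calculations of the Lyapunov spectrum [3,4].

When a neuron has finitely many inputs, no such closure is available. Metz [5] derived a self-consistent equation for the law of a whole trajectory on sparse directed networks. By solving it numerically, he found two fixed-point phases, a chaotic phase with zero mean activity (III), and a chaotic phase with nonzero mean (IV). He obtained the limit of stability of the quiescent state from the spectral theory of [6]. He also suggested that phases III and IV meet where a gap opens in the spectrum of the interaction matrix.

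The formalism has since been extended to reciprocal links [7], and limits of this kind are understood rigorously on finite time intervals [8,9]. These works do not determine the long-time behavior. Damage spreading can be computed for binary neurons in discrete time [10], but to our knowledge chaos has not been proved for Eq. (1) at any finite mean degree. Instability of the quiescent state is not enough, since the network could relax to another fixed point, oscillate, or slow down indefinitely.

In this Letter we exclude these alternatives, under assumptions (A) and (B) below and for random initial states. Theorem 1 shows that any persistent dependence on the initial state is chaotic. Theorem 2 gives the exact threshold for symmetric initial laws. Theorem 3 concerns the linear stability of phase III. Complete proofs are in the Supplemental Material.

**Sparse directed networks.** As in [5], indegrees and outdegrees are independent. The indegree distribution $p_k$ has finite mean $c$. The couplings are independent, with a distribution $p_J$ of mean $\mu_J$ and variance $\sigma_J^2$. The gain $g\ge0$ is defined by

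$$g^2=c\,\mathbb EJ^2=c(\mu_J^2+\sigma_J^2).$$

We make two assumptions.

**(A)** $p_k>0$ for some $k\ge3$, and $\mathbb P(0<|J|\le\epsilon)>0$ for every $\epsilon>0$.

**(B)** $c\,\mathbb E|J|^p<1$ for some $p>2$.

We call couplings satisfying (B) *moderate*. Products of such couplings decay along long paths, so amplification has to be collective. Condition (B) holds for every $c$ if $|J|<1$ almost surely. For centered Gaussian couplings, taking $p=\sigma_J^{-2}$ in the bound $\mathbb E|J|^p\le\sqrt2\,(p\sigma_J^2/e)^{p/2}$ shows that it holds if

$$c\ge2,\qquad g^2<c/\ln(2c^2).$$

Every gain is therefore covered at all sufficiently large finite $c$.

The initial currents are $x_i(0)=\psi(\xi_i)$, where the $\xi_i$ are independent standard Gaussians, independent of the network. Throughout, $\psi$ is a $C^1$ function that has a zero and satisfies $0<\psi'\le L$. This includes nondegenerate Gaussian laws of any mean, and uniform laws on open intervals containing zero. We call the initial state *unbiased* if $\psi$ is odd.

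**Effective dynamics.** Take a Galton–Watson tree with root $o$ and offspring distribution $p_k$. The children $v1,\dots,vK_v$ of a vertex $v$ represent its inputs. Each $v\ne o$ carries a coupling $J_v$ to its parent. Equation (1) becomes

$$x_v(t)=e^{-t}\psi(\xi_v)+\sum_{j=1}^{K_v}J_{vj}\,y_{vj}(t),\qquad y_v=\mathcal K\phi(x_v), \tag{2}$$

where $\mathcal Kh(t)=\int_0^te^{-(t-s)}h(s)\,ds$. Note that $|y_v|\le1$.

Changing the signals $y_v$ at depth $n$ changes $y_o(t)$ by at most $2(c\,\mathbb E|J|\,t)^n/n!$ on average. Hence Eq. (2) has a unique solution, and the law of $x_o$ is the unique solution of the path-probability equation, Eq. (7) of [5]. All our results concern this process, so the limit $N\to\infty$ precedes $t\to\infty$.

We write $\langle\cdot\rangle$ for the average over initial states on a fixed network, and $\mathbb E$ for the full average. Besides $m(t)=\mathbb Ex_o(t)$ and $q(t)=\mathbb Ex_o(t)^2$, we study the autocorrelation

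$$\Delta(s,t)=\mathbb E\big[\langle x_o(s)x_o(t)\rangle-\langle x_o(s)\rangle\langle x_o(t)\rangle\big].$$

To measure sensitivity, we run a replica $x^\rho$ on the same network from $\xi^\rho=\rho\,\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Define

$$D_\rho(t)=\tfrac12\,\mathbb E\big[x_o(t)-x^\rho_o(t)\big]^2,\qquad \Lambda(t)=\mathbb E\sum_v\left(\frac{\partial x_o(t)}{\partial x_v(0)}\right)^2 .$$

Values of $\rho$ near one describe small perturbations, while $D_0(t)=\Delta(t,t)$ measures the distance between independent runs. Half the growth rate of $\Lambda$ is the mean-square Lyapunov exponent used in [1,2]. For unbiased initial states, $x_o$ is odd in $\xi$, so $m=0$ and $D_0=q$.

**The chaotic phase.** The first result requires no symmetry of the couplings or of the initial state.

**Theorem 1.** *Assume (A), (B) and $\liminf_{t\to\infty}D_0(t)>0$. There are constants $C,\gamma>0$ such that, for all $0\le s\le t$ and $0\le\rho<1$,*

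$$D_\rho(t)\ \ge\ C^{-1}\min\{1,\ e^{\gamma(t-s)}D_\rho(s)\}, \tag{3}$$

$$0\le D_0(t)-D_\rho(t)\ \le\ Ce^{-\gamma(t-s)}/D_\rho(s), \tag{4}$$

$$0\le\Delta(s,t)\ \le\ Ce^{-\gamma(t-s)}. \tag{5}$$

*Moreover $\Lambda(t)\ge C^{-1}e^{\gamma t}$.*

By Eq. (3), a perturbation of size $\epsilon$ becomes macroscopic within a time $O(\ln(1/\epsilon))$. By Eq. (4), the replicas then approach the distance between independent runs. Equation (5) holds uniformly in the waiting time $s$, while $\Delta(t,t)$ stays bounded away from zero. This excludes relaxation to fixed points or periodic orbits, and it excludes aging.

The proof uses the fact that $x_o(t)$ is monotone in each initial current, because a unique path connects that current to the root. This gives positivity of correlations, as in Pitt's theorem [11], and replaces the Gaussian closure. We then expand the output in Hermite polynomials of $\xi$, following the spectral approach to noise sensitivity [12,13].

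The main step shows that the mean response to inputs at depth $n$ decays exponentially in $n$. Otherwise the cubic term of $\tanh$ would produce variance of order $1/n$ at each depth, and the total would be unbounded. This step plays the role of the one-dimensional bound state in [1]. It follows that the variance is carried by terms involving exponentially many branches of the tree, as for recursive majority functions [14].

**Phase diagram.** We next determine when the hypothesis of Theorem 1 holds.

**Theorem 2.** *Assume (A) and (B). Suppose that the initial state is unbiased, or that $p_J$ is symmetric and the initial law is Gaussian. If $g\le1$, then $q(t)\to0$. If $g>1$, then $\liminf_{t\to\infty}D_0(t)>0$, and all conclusions of Theorem 1 hold.*

Some restriction like (B) is necessary. We show in Sec. V that, for unbiased initial states, $q(t)\to0$ whenever $c\,\mathbb E|J|^p<1$ for some $p\in[1,2]$. This is a fractional-moment effect familiar from polymers on trees [15].

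Suppose that $J$ has a finite moment of order above two, and vary $g$ by rescaling $J$. At $g=1$, the function $p\mapsto c\,\mathbb E|J|^p$ equals one at $p=2$, with slope $c\,\mathbb E[J^2\ln|J|]$. If this slope is negative, (B) holds near $g=1$, and under (A) chaos sets in exactly there. If it is positive, the network stays quiescent for some $g>1$. For Poisson indegrees and centered Gaussian couplings, the two cases are separated by

$$c_*=\tfrac12e^{2-\gamma_E}\simeq2.074,$$

where $\gamma_E$ is Euler's constant. Thus the line $c\sigma_J^2=1$ drawn in [5] is the onset of chaos for every $c>c_*$, and it lies inside the quiescent phase for $c<c_*$.

Finally, we turn to the stability of phase III. The linear response of $m(t)$ to a uniform shift of the initial currents is

$$\chi(t)=\mathbb E\sum_v\frac{\partial x_o(t)}{\partial x_v(0)}.$$

Define $\theta(w)=\mathbb E[\operatorname{sgn}J\,\mid\,|J|=w]$ and $\Theta=c\,\mathbb E\,\theta(|J|)^2$.

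**Theorem 3.** *Assume (A), (B), $g>1$ and an unbiased initial state. There is $\Theta_*>1$, depending only on $p_k$, $\psi$ and the law of $|J|$, such that $\chi(t)$ decays exponentially whenever $\Theta<\Theta_*$.*

For example, take Poisson indegrees with $c>3$, and let $p_J(J)=(1+\alpha J)/2$ on $(-1,1)$ with $0<\alpha\le1$. Then $g^2=c/3$ and $\Theta=c\alpha^2/3$, and the law of $|J|$ does not depend on $\alpha$. The gap-gapless line $c=1+\sigma_J^2/\mu_J^2$ is exactly $\Theta=1$. For every $c>3$, phase III is therefore linearly stable on an interval of $\alpha$ strictly inside the gapped region. A similar deviation is predicted in the dense limit [16], as noted in [5].

**Conclusions.** Under (A) and (B), and for unbiased initial states, the sparse mean-field dynamics passes directly from quiescence to chaos at $g=1$. The proof needs neither a stationary ansatz nor an expansion in $1/c$ or $g-1$.

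Several questions remain open. Our assumptions exclude couplings of constant modulus, as well as strong couplings such as those in Fig. 4 of [5]. We do not locate phase IV, and Theorem 3 does not exclude its coexistence with phase III. We make no claim about the limit $t\to\infty$ at fixed $N$.

---

# Supplemental Material

## I. Introduction

Section II bounds the response of the root to a distant input. Section III proves that the mean response decays with depth. Section IV proves Theorem 1, and Sec. V proves Theorems 2 and 3. Assumptions (A) and (B) are in force, except in Sec. V A. The constants $C,\gamma>0$ depend only on $p_k,p_J,\psi$ and may change from line to line.

For a vertex $v$ of depth $|v|=n$, let $o=v_0,\dots,v_n=v$ be its ancestors, and let $T_v$ be the subtree rooted at $v$. Put

$$W_v=\prod_{i=1}^n|J_{v_i}|,\qquad \tau_v=\prod_{i=1}^n\operatorname{sgn}J_{v_i},$$

where vanishing couplings receive independent fair signs. Then $\mathbb E\sum_{|v|=n}W_v^2=g^{2n}$. We repeatedly use the *branching property*: the network inside $T_v$, which does not include $J_v$, is a copy of the whole network and is independent of the rest.

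The operator $\mathcal K^n$ is convolution with a Gamma density, whose mass beyond $T$ is at most $2^ne^{-T/2}$. We fix an integer $A$ such that

$$(2+2g)^{2(n+2)}e^{-An}\le e^{-n}\qquad(n\ge1). \tag{S1}$$

## II. Response along a directed path

### A. Positivity of correlations

Differentiating Eq. (2) gives, for $|v|=n$,

$$\frac{\partial y_o(t)}{\partial x_v(0)}=\tau_vW_v\big[\mathcal K\phi'(x_{v_0})\,\mathcal K\phi'(x_{v_1})\cdots\mathcal K\phi'(x_{v_n})\,e^{-(\cdot)}\big](t), \tag{S2}$$

where functions act by multiplication. The modulus is at most

$$W_ve^{-t}t^{n+1}/(n+1)!\ \le\ 2^{n+1}W_ve^{-t/2}. \tag{S3}$$

The left side is summable and square summable over $v$ in expectation. This justifies passing from truncated trees to the infinite tree in Eq. (S2) and in the identities below.

On a fixed network, expand functions of $\xi$ in orthonormal products of Hermite polynomials, $f=\sum_{\mathbf k}\hat f_{\mathbf k}\mathrm{He}_{\mathbf k}$. Let $k$ be the total degree of $\mathbf k$, and $k_v$ its degree in the variables of $T_v$. The *support* of $\mathbf k$ is the set of vertices whose variables occur in it.

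The Ornstein–Uhlenbeck operator $P_\rho$ averages $f(\xi^\rho)$ over $\xi'$. It multiplies $\hat f_{\mathbf k}$ by $\rho^k$, with $0^0=1$. We use the standard identity [13]

$$\mathcal E_\rho(f,h):=\langle f\,(1-P_\rho)h\rangle=\int_\rho^1dr\sum_a\langle\partial_af(\xi)\,\partial_ah(\xi^r)\rangle, \tag{S4}$$

where $\partial_a=\partial/\partial\xi_a$. It can be checked on the Hermite basis. Define

$$d_\rho(s,t)=\mathbb E\,\mathcal E_\rho(y_o(s),y_o(t)),\qquad d_\rho(t)=d_\rho(t,t),$$

$$Q(t)=d_0(t),\qquad S_\rho(t)=Q(t)-d_\rho(t).$$

These functions are continuous in time and in $\rho$, and $(1-\rho)Q(t)\le d_\rho(t)\le Q(t)\le1$. Independence of the branches in Eq. (2) gives

$$D_\rho(t)=e^{-2t}D_\rho(0)+g^2d_\rho(t),\qquad \Delta(s,t)=e^{-s-t}D_0(0)+g^2d_0(s,t). \tag{S5}$$

By Eq. (S2), $e^t\tau_a\partial_ay_o(t)$ is nonnegative and nondecreasing in $t$. Hence $d_\rho(s,t)\ge0$, and

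$$d_\rho(t,t')\ge e^{-(t-s)-(t'-s)}d_\rho(s)\qquad(t,t'\ge s). \tag{S6}$$

The term $a=o$ shows that $d_\rho(t)>0$ for $t>0$ and $\rho<1$.

Let $\nu$ be a finite positive measure on $[0,t]$, and let $T\le t$ be a positive integer. Split $[t-T,t]$ into $T$ unit intervals. Equation (S6) and the Cauchy–Schwarz inequality give, for $j=1,3$,

$$\iint d_\rho(s,s')^j\,\nu(ds)\nu(ds')\ \ge\ \Big(e^{-1}\min_{[t-T,t]}d_\rho\Big)^j\,\frac{\nu([t-T,t])^2}{T}. \tag{S7}$$

### B. Response operators

Fix $v$ of depth $n$. The rest of the tree splits into the *blocks* $B_i=T_{v_i}\setminus T_{v_{i+1}}$, $0\le i<n$. Replace $y_v$ by an arbitrary continuous input $y$ with $|y|\le1$, and let $z_i$ be the resulting current at $v_i$. The derivative of $y_o$ with respect to $y$ is $\tau_v$ times the positive operator

$$G_v^y=W_v\,\mathcal K\phi'(z_0)\cdots\mathcal K\phi'(z_{n-1}).$$

Put $\bar\phi_i(s)=\sup_y\phi'(z_i(s))$, and define

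$$G_v=W_v\,\mathcal K\bar\phi_0\cdots\mathcal K\bar\phi_{n-1},\qquad r_v(t)=(G_v1)(t).$$

For the root, $G_o$ is the identity. As kernels, $G_v^y\le G_v\le W_v\mathcal K^n$. The operator $G_v$ depends on neither the network nor the initial state inside $T_v$.

Take $p$ from (B), and choose $\beta\in(0,1)$ with $\kappa:=c\,\beta^{2-p}\,\mathbb E|J|^p<1$. Put $b=1/(1-\beta)$. Call $v$ *good* if

$$\prod_{l=i+1}^n|J_{v_l}|\le\beta^{n-i}\qquad(0\le i<n).$$

The root is good. For good $v$, changing the input changes $z_i$ by at most $2\beta^{n-i}$. Since $|(\ln\phi')'|\le2$, we obtain the distortion bound

$$\delta_0G_v\le G_v^y\le G_v,\qquad\delta_0=e^{-4b}\qquad(v\text{ good}). \tag{S8}$$

Define

$$R_n^\rho(t)=\mathbb E\sum_{|v|=n}r_v(t;\xi)\,r_v(t;\xi^\rho),\qquad R_n(t)=R^0_n(t)=\mathbb E\sum_{|v|=n}\langle r_v(t)\rangle^2 .$$

Let $\widetilde R^\rho_n$ and $\widetilde R_n$ be the same sums restricted to good vertices. We claim that

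$$R_n^\rho(t)\le\sum_{j=0}^n\kappa^j\,\widetilde R^\rho_{n-j}(t). \tag{S9}$$

Given $v$, let $U_j$ be the product of the moduli of the last $j$ couplings on its path, with $U_0=1$. Choose $j\in\{0,\dots,n\}$ to maximize $\beta^{-j}U_j$. Then $u=v_{n-j}$ is good, and $r_v\le U_jr_u$. Moreover $\beta^{-j}U_j\ge1$, so $U_j^2\le\beta^{j(2-p)}U_j^p$. The sum of this last quantity over the descendants of $u$ at distance $j$ has mean $\kappa^j$. This proves Eq. (S9).

If $u$ is an ancestor of $v$, then $G_v\le G_uG_{u,v}$, where $G_{u,v}$ is the response operator within $T_u$. The two factors depend on disjoint sets of variables. Let $\nu$ be the measure $h\mapsto\langle G_uh(t)\rangle$, of mass $\langle r_u(t)\rangle$. Then

$$\langle r_v(t)\rangle^2\le\langle r_u(t)\rangle\int\langle G_{u,v}1(s)\rangle^2\,\nu(ds).$$

With $R_l^*=\sup_tR_l(t)\le g^{2l}$, the branching property gives

$$R_{n+l}(t)\le R_n(t)\,R_l^*. \tag{S10}$$

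### C. The distance between replicas controls the response

Let $\mathcal N_n(\mathbf k)$ be the number of vertices $v$ of depth $n$ with $k_v\ge1$. For $f=y_o(t)$, write

$$\mathbb S_t[\Phi]=\mathbb E\sum_{\mathbf k\ne0}\hat f_{\mathbf k}^2\,\Phi(\mathbf k).$$

This spectral measure has mass $Q(t)\le1$, and $\mathbb S_t[\rho^k]=S_\rho(t)$.

**Lemma 1.** *For $n\ge1$, $t\ge An+1$ and $0\le\rho<1$,*

$$\mathbb S_t[\mathcal N_n\rho^k]\ \le\ R_n^\rho(t)\ \le\ Cn\,\frac{d_\rho(t)}{\min_{[t-An,t]}d_\rho}.$$

*Proof.* Let $F_v$ be obtained from $f=y_o(t)$ by applying $P_{\sqrt\rho}$ only to the variables outside $T_v$. Let $\nu_v$ be the measure $h\mapsto P_{\sqrt\rho}[G_vh(t)]$. It satisfies

$$\langle\nu_v([0,t])^2\rangle=\langle r_v(t;\xi)\,r_v(t;\xi^\rho)\rangle.$$

With the variables outside $T_v$ fixed, $F_v$ is a functional of $y_v$. Its derivative is $\tau_v$ times a positive measure. That measure is at most $\nu_v$, and it is at least $\delta_0\nu_v$ if $v$ is good.

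Since $|y_v|\le1$, the variance of $F_v$ over the variables of $T_v$ is at most $\nu_v([0,t])^2$. The average of this variance is $\sum_{\mathbf k:\,k_v\ge1}\rho^{k-k_v}\hat f_{\mathbf k}^2$. Summing over $v$ proves the first inequality.

For the second, fix $l\le n$ and put $T=An$. We have

$$\sum_{|v|=l}(1-\rho^{k_v})\rho^{k-k_v}\le1-\rho^k.$$

To see this, mark each of the $k$ units of degree independently with probability $1-\rho$. The summands are the probabilities of the disjoint events that there are marks and all of them lie in $T_v$.

It follows that $d_\rho(t)$ is at least the expected sum over $|v|=l$ of the forms $\mathcal E_\rho(F_v,F_v)$, each taken in the variables of $T_v$ alone. Apply Eq. (S4) to each form. All products of derivatives are nonnegative, so the lower bound on the derivative and the branching property give

$$d_\rho(t)\ge\delta_0^2\;\mathbb E\!\!\sum_{|v|=l,\ \rm good}\iint d_\rho(s,s')\,\nu_v(ds)\nu_v(ds').$$

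By Eq. (S7),

$$d_\rho(t)\ge\frac{\delta_0^2}{eT}\Big(\min_{[t-T,t]}d_\rho\Big)\;\mathbb E\!\!\sum_{|v|=l,\ \rm good}\nu_v([t-T,t])^2 .$$

The mass of $\nu_v$ before time $t-T$ is at most $2^lW_ve^{-T/2}$. By Eq. (S1), the squares of these masses have expected sum at most one. Therefore

$$\widetilde R^\rho_l(t)\le2+CT\,\frac{d_\rho(t)}{\min_{[t-T,t]}d_\rho}.$$

The ratio is at least one, and Eq. (S9) completes the proof. ∎

## III. Decay of the mean response

In this section and the next we assume the hypothesis of Theorem 1. By Eq. (S5) and the positivity of $Q$, it is equivalent to

$$q_*:=\inf_{t\ge1}Q(t)>0 .$$

**Lemma 2.** *If $q_*>0$, then $R_n^*\le Ce^{-\gamma n}$.*

*Proof.* Put $f=y_o(t)$. For a vertex $v$ with at least three children, let $\Pi_v$ project on the Hermite products whose support lies in $T_v$ and meets each of $T_{v1},T_{v2},T_{v3}$. The last common ancestor of such a support is $v$. These projections are therefore mutually orthogonal, and

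$$\sum_v\langle(\Pi_vf)^2\rangle\le1. \tag{S11}$$

We bound some of the terms from below.

*Step 1: a weakly coupled motif.* Fix $k_0\ge3$ with $p_{k_0}>0$. Let $\epsilon\le1/(8k_0)$ be a constant to be chosen, and take $\epsilon'>0$ with $\mathbb P(\epsilon'\le|J|\le\epsilon)>0$.

For a good vertex $u$ of depth $n$, write $v=u1$, so that $v_n=u$ and $v_{n+1}=v$. Let $\mathcal A_u$ be the event that $K_u=K_v=k_0$ and that all $2k_0$ couplings entering $u$ and $v$ have modulus in $[\epsilon',\epsilon]$. This event has a fixed positive probability and is independent of the network outside $T_u$.

Work on $\mathcal A_u$. Let $F$ be the average of $f$ over the variables outside $T_v$. Fix the variables of $T_v$ outside the three subtrees $T_{vj}$, $j=1,2,3$, subject to $|x_v(0)|\le1/8$. This restriction has positive probability, because $\psi$ has a zero. At all times we then have $|x_v|\le1/4$ and $|x_u|\le|x_u(0)|+1/8$. Since $\phi'''=-2(1-\phi^2)(1-3\phi^2)$ and $\phi'(x)\ge e^{-2|x|}$,

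$$1\le-\phi'''(x_v)\le2,\qquad\phi'(x_u)\ge e^{-2|x_u(0)|-1/4}. \tag{S12}$$

*Step 2: the third mixed derivative.* Take $a_j\in T_{vj}$, and put $h_j=|\partial_{a_j}y_{vj}|$. Abbreviate $\partial_{a_j}$ by $\partial_j$. At each vertex on the path from $v$ to $o$,

$$\begin{aligned}
\partial_1y&=\mathcal K[\phi'\,\partial_1x],\\
\partial_{12}y&=\mathcal K[\phi'\,\partial_{12}x+\phi''\,\partial_1x\,\partial_2x],\\
\partial_{123}y&=\mathcal K[\phi'\,\partial_{123}x+\phi''(\partial_{12}x\,\partial_3x+\partial_{13}x\,\partial_2x+\partial_{23}x\,\partial_1x)+\phi'''\,\partial_1x\,\partial_2x\,\partial_3x].
\end{aligned}$$

Mixed derivatives of $x_v$ vanish, because $x_v$ is additive in its inputs. Iterating these formulas gives terms in which three perturbations travel toward the root and merge. They merge either all at one vertex or in two stages. Write

$$\partial_{123}F=\pm|J_vJ_{v1}J_{v2}J_{v3}|\,(I+I'),$$

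where $I\ge0$ is the term in which all three merge at $v$. The overall sign depends on the network and on $a_1,a_2,a_3$, but not on $\xi$.

Let $\lambda_u$ be the measure $h\mapsto\langle G_u\mathcal K^2h(t)\rangle$ on $[0,t]$. Since $G_u$ does not depend on $\xi_u$, Eqs. (S8) and (S12) give

$$\delta_1I_0\le I\le2I_0,\qquad I_0=\int h_1h_2h_3\,d\lambda_u,\qquad\delta_1=\delta_0\,\mathbb Ee^{-2|x_o(0)|-1/4}.$$

The constant $\delta_1$ does not depend on $\epsilon$.

To bound $I'$, use $|\phi''|\le2\phi'$ and $|\phi'''|\le4\phi'$. Then replace $\phi'$ by $\bar\phi_i$ at the vertices $v_i$ with $i<n$, where $\bar\phi_i$ is the factor appearing in $G_u$. Replace $\phi'$ by one at $u$ and $v$. After averaging outside $T_v$, this gives

$$|I'|\le I_1:=\int h_1(s_1)h_2(s_2)h_3(s_3)\,M_u(ds_1ds_2ds_3).$$

The positive measure $M_u$ depends neither on $\xi$ nor on the networks inside the $T_{vj}$.

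We now bound its marginals. Put $\pi_i=\prod_{l=i+1}^{n+1}|J_{v_l}|$, so that $\pi_{n+1}=1$ and $\sum_{i\le n}\pi_i\le\epsilon b$. For the first marginal, set $h_2=h_3=1$. Bound the second and third perturbations, up to the vertices where they join the first, using $\bar\phi_i\le1$ and $\mathcal K1\le1$. What remains is $G_u\mathcal K^2h_1$ times a constant. That constant is at most:

- $4\pi_i^2$ for a triple merger at $v_i$, $i\le n$;
- $4\pi_i\pi_j$ for a merger at $v_j$ followed by one at $v_i$, $i<j\le n+1$, for each of the three pairings.

The same bounds apply to the other two marginals. Hence each marginal of $M_u$ is at most $\eta\lambda_u$, where $\eta=12\epsilon b(1+\epsilon b)$. Choose $\epsilon$ so that $4\eta+\eta^2\le\delta_1^2/2$.

*Step 3: the variance produced by the motif.* Apply Eq. (S4) with $\rho=0$ in each of the three subtrees. The mean of $(\Pi_vf)^2$ over their variables is

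$$\int_{[0,1]^3}dr_1dr_2dr_3\sum_{a_1,a_2,a_3}\big\langle\partial_{123}F(\xi)\,\partial_{123}F(\tilde\xi)\big\rangle,$$

where $\tilde\xi$ has correlation $r_j$ with $\xi$ in $T_{vj}$. With tildes denoting evaluation at $\tilde\xi$,

$$(I+I')(\tilde I+\tilde I')\ge\delta_1^2I_0\tilde I_0-2I_0\tilde I_1-2I_1\tilde I_0-I_1\tilde I_1 .$$

Sum over $a_j$, integrate over $r_j$, and average over the initial states and networks inside the $T_{vj}$. Each factor $h_j(s_j)\tilde h_j(s_j')$ becomes $d_0(s_j,s_j')$. The term $I_0\tilde I_0$ thus becomes

$$Z_u=\iint d_0(s,s')^3\,\lambda_u(ds)\lambda_u(ds').$$

Since $\prod_jd_0(s_j,s_j')\le\frac13\sum_jd_0(s_j,s_j')^3$, the marginal bounds show that the subtracted terms contribute at most $(4\eta+\eta^2)Z_u$. The result is at least $\delta_1^2Z_u/2$.

The couplings in the motif have modulus at least $\epsilon'$, and the restrictions of Step 1 have fixed positive probability. Equation (S11) therefore yields

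$$\mathbb E\sum_{u\ \rm good}Z_u\le C, \tag{S13}$$

uniformly in $t$. This sum runs over all depths.

*Step 4: the harmonic series.* For $|u|=n$, put $T=A(n+1)$ and assume $t\ge T+1$. By Eq. (S7),

$$Z_u\ge(q_*/e)^3\,\lambda_u([t-T,t])^2/T.$$

Also,

$$0\le\langle r_u(t)\rangle-\lambda_u([t-T,t])\le W_u\,\mathcal K^n\big(1-\mathcal K^2\mathbf 1_{[t-T,t]}\big)(t)\le2^{n+2}W_ue^{-T/2}.$$

By Eq. (S1), the squares of these errors have expected sum at most $e^{-n}$ over $|u|=n$. Equation (S13) now bounds $\sum_{n\le n_0}\widetilde R_n(t)/(n+1)$, and Eq. (S9) gives

$$\sum_{n=0}^{n_0}\frac{R_n(t)}{n+1}\le C\qquad\text{for }t\ge t_0:=A(n_0+1)+1,$$

with $C$ independent of $n_0$.

Fix $n_0$ so large that $\frac12\sum_{n=1}^{n_0}(n+1)^{-1}>C$. For each $t\ge t_0$, some $n\in[1,n_0]$ then satisfies $R_n(t)\le1/2$. For $t\le t_0$, we have $R_n(t)\le(g^nt_0^n/n!)^2\le1/2$ at a fixed large $n=n_1\ge n_0$. By Eq. (S10),

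$$R_n^*\le\tfrac12\max_{1\le j\le n_1}R^*_{n-j}\qquad(n\ge n_1),$$

which proves the lemma. ∎

## IV. Proof of chaos

### A. The output depends on many branches

**Lemma 3.** *If $q_*>0$, then $\mathbb S_t[1/\max(1,\mathcal N_n)]\le Ce^{-\gamma n}$ for $n\ge1$ and $t\ge An$.*

*Proof.* Call $\mathbf k\ne0$ *deep* if its support contains no vertex of depth less than $n$. By Eqs. (S1) and (S3), the other indices have spectral mass at most

$$\mathbb E\sum_{|a|<n}(\partial_ay_o(t))^2\le L^2ne^{-n}.$$

For a deep index, call a vertex $v$ of depth $n$ *occupied* if $k_v\ge1$. Walk down from the root, always choosing a child whose subtree contains the smallest positive number of occupied vertices. We arrive at an occupied vertex $v$. Let $\mathcal I$ be the set of $i<n$ for which the block $B_i$ meets the support. The number of occupied vertices at least halves at each step in $\mathcal I$, so $\mathcal N_n\ge2^{|\mathcal I|}$.

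Now fix $v$ and $\mathcal I$. Consider the indices whose support meets $T_v$ and avoids all $B_i$ with $i\notin\mathcal I$. Their total weight is the mean variance, over the variables of $T_v$, of the average of $y_o(t)$ over those avoided blocks. As in Lemma 1, this variance is at most the square of the corresponding average of $r_v(t)$.

In $G_v$, replace $\bar\phi_i$ by one for $i\in\mathcal I$. This bounds $G_v$ by a product of $|\mathcal I|$ single steps $|J_{v_{i+1}}|\mathcal K$ and $|\mathcal I|+1$ response operators along the intervening segments. The segments have total length $n-|\mathcal I|$. They depend on disjoint sets of blocks, all of which are averaged over.

Apply the argument for Eq. (S10) to each factor in turn. A single step contributes at most $g^2$, and a segment of length $l$ contributes at most $R_l^*$. By Lemma 2, the expected weight summed over $v$ is at most

$$g^{2|\mathcal I|}C^{|\mathcal I|+1}e^{-\gamma(n-|\mathcal I|)}.$$

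For $z\ge1$, summing over $\mathcal I$ with weights $2^{-z|\mathcal I|}$ gives

$$\mathbb S_t[\mathcal N_n^{-z};\ \text{deep}]\le C\big(e^{-\gamma}+2^{-z}Cg^2\big)^n .$$

Choose $z$ so that the bracket is less than one. Hölder's inequality completes the proof. ∎

### B. Proof of Theorem 1

By the Cauchy–Schwarz inequality,

$$S_\rho(t)^2\le\mathbb S_t[1/\max(1,\mathcal N_n)]\,\big(1+\mathbb S_t[\mathcal N_n\rho^k]\big).$$

Lemmas 1 and 3 therefore give, uniformly in $\rho<1$,

$$S_\rho(t)^2\le Ce^{-\gamma n}\,\frac{d_\rho(t)}{\min_{[t-An,t]}d_\rho}\qquad(n\ge1,\ t\ge An+1). \tag{S14}$$

We first prove the three estimates for $y_o$, with $1\le s\le t$.

*Growth of perturbations.* Fix $n$ with $Ce^{-\gamma n}\le q_*^2/8$, and put $T=An$. If $d_\rho(t)\le q_*/2$, then $S_\rho(t)\ge q_*/2$, so the ratio in Eq. (S14) is at least two. Thus

$$d_\rho(t)\ge\min\Big\{q_*/2,\ 2\min_{[t-T,t]}d_\rho\Big\}\qquad(t\ge T+1). \tag{S15}$$

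Since $d_\rho>0$, a minimum of $d_\rho$ on a compact interval starting at $s$ either lies in $[s,s+T]$ or has value at least $q_*/2$. Put $\underline d(s)=\inf_{t\ge s}d_\rho(t)$. Equations (S6) and (S15) give

$$\underline d(s)\ge d_\rho(s)/C,\qquad\underline d(s+T)\ge\min\{q_*/2,\ 2\underline d(s)\}.$$

Iteration yields

$$d_\rho(t)\ge C^{-1}\min\{1,\ e^{\gamma(t-s)}d_\rho(s)\}.$$

*Decorrelation of replicas.* Use Eq. (S14) with $n=\lfloor(t-s)/A\rfloor$, and bound its denominator below by $d_\rho(s)/C$. Taking square roots and using $d_\rho\le1$ gives

$$S_\rho(t)\le Ce^{-\gamma(t-s)}/d_\rho(s). \tag{S16}$$

For $t-s<A$, this bound holds after enlarging $C$.

*Decay of the autocorrelation.* On centered functions, both $1-P_\rho$ and $P_\rho$ are nonnegative operators. Split the covariance accordingly, and apply the Cauchy–Schwarz inequality to each part:

$$d_0(s,t)\le\sqrt{d_\rho(s)d_\rho(t)}+\sqrt{S_\rho(s)S_\rho(t)}\le\sqrt{d_\rho(s)}+\sqrt{S_\rho(t)}.$$

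As $\rho$ runs from zero to one, $d_\rho(s)$ decreases continuously from $Q(s)\ge q_*$ to zero. Choose $\rho$ with $d_\rho(s)=q_*e^{-\gamma(t-s)/2}$, where $\gamma$ is the rate in Eq. (S16). Then

$$d_0(s,t)\le Ce^{-\gamma(t-s)/4}.$$

*Return to the currents.* For $t\ge1$, we have $D_\rho(0)\le L^2(1-\rho)\le L^2d_\rho(t)/q_*$. By Eq. (S5), $D_\rho(t)$ and $d_\rho(t)$ are then comparable, uniformly in $\rho$. Equations (3)–(5) follow for $s\ge1$.

For $s<1$, Eqs. (3) and (4) follow from the case $s=1$, since $D_\rho$ is uniformly bounded and $e^{2t}D_\rho(t)$ is nondecreasing. Equation (5) follows in the same way, since $e^s\Delta(s,t)$ is nondecreasing in $s$ by Eqs. (S2), (S4) and (S5).

Finally, $D_\rho(t)\le(1-\rho)L^2\Lambda(t)$ and $D_\rho(0)\ge(1-\rho)D_0(0)$. Taking $s=0$ and $\rho\to1$ in Eq. (3) gives the bound on $\Lambda$. ∎

## V. The phase diagram

### A. The quiescent phase

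Assume an unbiased initial state and $g<\infty$. On a fixed network, the inputs $y_j$ to the root are independent and symmetric. For $1\le p\le2$, averaging over their signs gives

$$\Big\langle\Big|\sum_jJ_jy_j\Big|^p\Big\rangle\le\Big\langle\Big(\sum_jJ_j^2y_j^2\Big)^{p/2}\Big\rangle\le\sum_j|J_j|^p\langle|y_j|^p\rangle.$$

Hence

$$\|x_o(t)\|_p\le e^{-t}\|x_o(0)\|_p+(c\,\mathbb E|J|^p)^{1/p}\int_0^te^{-(t-s)}\|\phi(x_o(s))\|_p\,ds. \tag{S17}$$

If $c\,\mathbb E|J|^p<1$, Gronwall's inequality gives exponential decay of $\|x_o(t)\|_p$, and hence of $\|y_o(t)\|_p$. Since $Q(t)\le\|y_o(t)\|_p^p$, Eq. (S5) gives $q(t)\to0$.

For $g\le1$, take $p=2$. The function $w\mapsto\tanh^2\sqrt w$ is concave, so $\|\phi(x_o)\|_2\le\tanh\|x_o\|_2$. By Eq. (S17), $\ell=\limsup_{t\to\infty}\sqrt{q(t)}$ is finite and satisfies $\ell\le g\tanh\ell$. Thus $\ell=0$.

### B. Persistence of the activity

Assume an unbiased initial state and $g>1$, and suppose that $\liminf Q=0$. Since $Q$ is continuous and positive on $[1,\infty)$, there are times $t_j\to\infty$ with

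$$Q(t_j)=\min_{[1,t_j]}Q\to0.$$

Lemma 1 with $\rho=0$ gives $\limsup_jR_n(t_j)\le Cn$ for every $n\ge1$.

On the other hand, Eq. (S6) gives $Q(t_j-s)\le e^{2s}Q(t_j)\to0$ for each fixed $s\ge0$. Therefore $q(t_j-s)\to0$, and $x_v(t_j-s)\to0$ in probability at every vertex. For $|v|=n$,

$$W_v\ge r_v(t_j)\ge W_v\big[\mathcal K\phi'(x_{v_0})\cdots\mathcal K\phi'(x_{v_{n-1}})1\big](t_j),$$

and the bracket tends to one in probability. Dominated convergence gives $R_n(t_j)\to g^{2n}$. Thus $g^{2n}\le Cn$ for all $n$, which is impossible. Together with Sec. V A, this proves Theorem 2 for unbiased initial states.

### C. Symmetric couplings and biased initial states

Let $p_J$ be symmetric and $x_v(0)\sim\mathcal N(m_0,a^2)$. Multiply all the signs $\tau_v$ by one further independent fair sign. Given the tree and the moduli $|J_v|$, the $\tau_v$ are then independent fair signs.

The variables $\check x_v=\tau_vx_v$ solve Eq. (2) with couplings $|J_v|$. Their initial values are independent, with law

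$$\tfrac12\mathcal N(m_0,a^2)+\tfrac12\mathcal N(-m_0,a^2).$$

The increasing map $\check\psi$ that sends the standard Gaussian to this law is smooth and odd. Its derivative is positive and tends to $a$ at $\pm\infty$. The transformed system is therefore unbiased, and it has the same $q(t)$ as the original. This settles the case $g\le1$.

For $g>1$, Sec. V B gives $\inf_{t\ge1}\mathbb Ey_o(t)^2>0$. It remains to show that $\mathbb E\langle y_o(t)\rangle^2\to0$.

For a centered function $h$ of one variable $\check x_v(0)$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\mathbb E(h\mid\tau_v)^2\big]=(\mathbb E\,h\tau_v)^2\le\varrho\,\mathbb Eh^2,\qquad\varrho=\mathbb E\tanh^2\!\big(m_0\check x_v(0)/a^2\big)<1 .$$

Up to a sign, $\langle y_o(t)\rangle$ is the conditional mean of $\check y_o(t)$ given the network and all the $\tau_v$. Group the Hermite expansion of $\check y_o(t)$ by support. These components remain orthogonal after conditioning, and the preceding bound tensorizes. Each support has at least $\mathcal N_n$ elements, so

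$$\mathbb E\langle y_o(t)\rangle^2\le\check{\mathbb S}_t[\varrho^{\mathcal N_n}].$$

The right side tends to zero by Lemma 3 for the transformed system, with $n=\lfloor t/A\rfloor$. Hence $\liminf Q>0$, which completes the proof of Theorem 2. ∎

### D. Proof of Theorem 3

Put $\ell_v(t)=\langle|\partial y_o(t)/\partial x_v(0)|\rangle$. Equations (2) and (S2) give

$$\chi(t)=e^{-t}+c\mu_J\sum_{n\ge0}\mathbb E\sum_{|v|=n}\tau_v\,\ell_v(t).$$

The transformation $x_v\mapsto\tau_vx_v$ removes the signs of the couplings and preserves the unbiased initial law. Since $\phi'$ is even, $\ell_v$ depends only on the tree and the moduli of the couplings.

We have $\ell_v(t)\le\langle r_v(t)\rangle$. Apply Theorem 2 and Lemma 2 to the network with couplings $|J|$, and use Eq. (S3):

$$\mathbb E\sum_{|v|=n}\ell_v(t)^2\le\min\{Ce^{-\gamma_0n},\ 4(2g)^{2n}e^{-t}\}.$$

Here $\gamma_0>0$ depends only on $p_k$, $\psi$ and the law of $|J|$.

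Averaging over the signs replaces $\tau_v$ by $\prod_i\theta(|J_{v_i}|)$. The squares of these products have expected sum $\Theta^n$ over $|v|=n$, as in the Kesten–Stigum second-moment calculation [17]. By the Cauchy–Schwarz inequality, for any $\zeta\in(0,1)$,

$$\Big|\mathbb E\sum_{|v|=n}\tau_v\ell_v(t)\Big|^2\le C\big[\Theta\,e^{-(1-\zeta)\gamma_0}(2g)^{2\zeta}\big]^ne^{-\zeta t}.$$

Set $\Theta_*=e^{\gamma_0}$. If $\Theta<\Theta_*$, the bracket is less than one for small $\zeta$. Taking square roots and summing over $n$ proves the theorem. ∎
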